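# Facets for fixed charges on nested sets of variables: a threshold between capacities three and four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polytope that arises when fixed charges are attached to nested sets of variables, each set having a positive integer capacity. If no capacity exceeds three, every non-trivial facet can be written with coefficients in $\{0,\frac12,1,2,3\}$. No such result holds for capacity four. There, any positive integers within a factor $3/2$ of one another occur together as coefficients of a facet, and the largest coefficient is exponential in the dimension in the worst case. With capacity five, arbitrary positive integers occur, in instances of pseudo-polynomial size.

*Keywords:* polyhedral combinatorics; fixed charges; mixed-integer linear programming

## 1. Introduction

Cutting planes for fixed-charge problems usually have a simple form. In a flow cover inequality, for example, each continuous variable has coefficient 0 or 1, and the other coefficients are sums and differences of capacities [7]. One might therefore hope that small capacities lead to simple facets.

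Letchford and Souli [6] introduced a model in which a fixed charge is paid for a whole set of variables. Given sets $S_1,\dots,S_m\subseteq N=\{1,\dots,n\}$ and capacities $u_1,\dots,u_m$, they studied the convex hull $P$ of the points $(x,y)\in\mathbb R^n_+\times\{0,1\}^m$ with

$$\sum_{j\in S_i}x_j\le u_iy_i\qquad(i=1,\dots,m).$$

For nested sets, they derived a family of lifted inequalities. They also proved that optimising over $P$ is NP-hard, and settled for a partial description on that ground.

Their reduction needs large numbers. If the capacities are integers and $U=\max_i u_i$ is fixed, a routine dynamic programme solves the nested case in linear time. Complexity then gives no reason why their family could not be extended to a complete description with small coefficients.

In this paper, we determine exactly when such a description exists. For nested sets and positive integer capacities, we prove the following.

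- If $U\le3$, every non-trivial facet can be written with coefficients in $\{0,\frac12,1,2,3\}$, however deeply the sets are nested (Theorem 1).
- With $U=4$, any positive integers within a factor $3/2$ of one another occur as $x$ coefficients of one facet. The size of the instance is linear in their total number of digits (Theorem 2).
- For each fixed $U\ge4$, the largest coefficient of a facet, written with coprime integers, is $2^{\Theta(n+m)}$ in the worst case (Corollary 1).
- With $U=5$, the factor $3/2$ can be dropped, using an instance of pseudo-polynomial size (Theorem 3).

These results concern exact descriptions. We make no claim about how much of the integrality gap the new facets close.

Section 2 reviews earlier work. Section 3 deals with capacities up to three, and Section 4 with larger ones. Throughout, the sets are distinct, non-empty and nested (any two are disjoint, or one contains the other), $S_m=N$, and the $u_i$ are positive integers. We write $x(S)$ for $\sum_{j\in S}x_j$.

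## 2. Literature review

We recall work on fixed-charge polytopes in Section 2.1, and work on the size of facet coefficients in Section 2.2.

### 2.1. Fixed-charge polytopes

Padberg et al. [7] introduced the flow cover inequalities. They showed that these complete the description of the single-node polytope when all arcs have the same capacity. The inequalities were extended to networks in [9,11] and strengthened by lifting in [4].

The inequalities of [6] are obtained from a bound $x(T)\le u_i$ by lifting the $y$ variables, so their $x$ coefficients are 0 or 1. That paper closes by asking whether integer capacities can lead to facets with fractional coefficients when the sets may overlap. If facets are scaled so that the largest $x$ coefficient is 1, our results show that this happens even for nested sets, and with arbitrary denominators. We do not address the narrower question in which every $x$ coefficient must be 0 or 1.

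Van Vyve [10] described the fixed-charge transportation polytope of a path. Angulo and Van Vyve [2] gave a dynamic programme and an extended formulation, both pseudo-polynomial, for fixed-charge transportation on a tree. Like them, we use the fact that fixing the flow on one arc of a tree splits the problem in two.

### 2.2. Small bounds and large coefficients

The closest precedent that we know for Theorem 1 is due to Aghezzaf et al. [1]. They described the convex hull of the rooted subtrees of a tree with at most $k$ nodes, for $k\le4$. Their bound limits the depth of a solution. Ours does not, since a single unit of flow may open arbitrarily many sets.

Exponentially large coefficients are known for other polytopes. They appear in lifted cover inequalities for knapsacks with exponentially large weights (see the example of Gu presented in [3]). They also appear for orbisacks, which have compact extended formulations [5]. We know of no earlier result of this kind for $P$ with bounded capacities.

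## 3. Capacities up to three

We set up notation in Section 3.1, prove a lemma on allocations in Section 3.2, and apply it to the facets in Section 3.3.

### 3.1. Notation and terminology

This subsection applies for any $U$. We view the sets as a tree rooted at $N$, and speak of parents, children and descendants. The polytope $P$ is full-dimensional. Its vertices are integral, because the incidence matrix of a nested family is totally unimodular.

The inequalities $x_j\ge0$ and $y_i\le1$ are called *trivial*. Feasibility is preserved by lowering an $x_j$ to 0 or raising a $y_i$ to 1, and the origin is feasible. Hence every non-trivial facet has the form

$$a^Tx\le b_0+b^Ty,\qquad a\ge0,\quad b\ge0,\quad b_0\ge0. \tag{1}$$

We call $a_j$ the *profit* of $x_j$ and $b_i$ the *charge* of $S_i$. A set is *charged* if its charge is positive.

Each facet (1) has a charged *top set*, defined as follows. If $b_0>0$, it is a new copy of $N$, placed above $S_m$, with capacity $u_m$ and charge $b_0$. If $b_0=0$, every variable outside the charged sets has profit zero. The inequality is then a sum of valid inequalities, one for each maximal charged set. Since it defines a facet, there is exactly one such set, and this is the top set.

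Let $c_i$ be the smallest capacity among $S_i$ and the sets containing it. Discard everything outside the top set, and add to the top set alone a slack variable $x_0$ with profit zero.

A *load* is a non-negative integer vector $x$ with $x(S_i)\le c_i$ for all remaining sets, and with equality for the top set. It *uses* $S_i$ if $x(S_i)>0$. Its *value* is its total profit minus the charges of the sets that it uses. By validity, no load has positive value. A load is *tight* if its value is zero.

**Lemma 1.** *Let (1) define a facet. Let $(a',b')$ be any real profits and charges for the top set and its contents, such that the slack has profit zero and uncharged sets remain uncharged. If every tight load has value zero under $(a',b')$, then $(a',b')$ is a multiple of the original profits and charges.*

**Proof.** Take a vertex $(x,y)$ of the facet. If $b_0=0$ and the top set has $y_i=0$, then $x$ vanishes on the top set, and $y_i=0$ for all charged sets. Otherwise $x$, completed with slack, is a tight load, and $y_i=0$ for each charged set that it does not use. In both cases the vertex satisfies the primed version of (1) at equality. As $P$ is full-dimensional, the equation of a facet is unique up to scaling. □

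### 3.2. Allocating at most three units

Let $F_1,\dots,F_p$ map $\{0,\dots,c\}$ to $\mathbb R\cup\{-\infty\}$, with $F_w(0)=0$. An *allocation* is a vector $(k_1,\dots,k_p)$ of non-negative integers with sum $c$. It is *optimal* if it maximises $\sum_wF_w(k_w)$. For $c\le3$, all optimal allocations are assembled from the same $c$ numbers.

**Lemma 2.** *Suppose that $1\le c\le3$ and that the maximum $D$ is finite. There are a multiset $G$ of $c$ real numbers with sum $D$ and, for each $w$, an ordering $(f_{w1},\dots,f_{wc})$ of $G$, such that in every optimal allocation:*

*(a) $F_w(k_w)=f_{w1}+\dots+f_{wk_w}$ for all $w$;*

*(b) the segments $(f_{w1},\dots,f_{wk_w})$, taken together, make up $G$.*

**Proof.** Add two dummy functions that are finite but very negative at 1, and equal to $-\infty$ beyond 1. They receive nothing in an optimal allocation. Renumber so that $F_1(1)\ge F_2(1)\ge\cdots$, and let $s_1=F_1(1)$ and $s_2=F_2(1)$.

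An optimal allocation that gives all $c$ units to one function satisfies (a) and (b) for any $G$ with sum $D$. This settles $c=1$.

For $c=2$, give $w=1$ the ordering $(s_1,D-s_1)$, and give the others the reverse ordering. An optimal allocation of two single units collects $s_1$ and $s_2=D-s_1$. If it avoids $w=1$, then $s_1=s_2$. So (a) and (b) hold.

For $c=3$, put $s_3=D-s_1-s_2$ and use the orderings

$$\begin{cases}(s_1,s_3,s_2)&\text{if }w=1,\\ (s_2,s_3,s_1)&\text{if }w\ne1\text{ and }F_w(1)=s_2,\\ (s_3,s_2,s_1)&\text{otherwise.}\end{cases}$$

An optimal allocation of three single units collects the three largest values $F_w(1)$. These must be $s_1,s_2,s_3$, and each comes first in the corresponding ordering.

Now let an optimal allocation give two units to $z$ and one to $w$. Then $F_w(1)=\max_{v\ne z}F_v(1)$. If $z=1$, we get $F_w(1)=s_2$ and $F_z(2)=s_1+s_3$, as required. If $z\ne1$, we get $F_w(1)=s_1$ and $F_z(2)=s_2+s_3$. The ordering of $z$ starts with $s_2$ and $s_3$, in some order. That of $w$ starts with $s_1$, because either $w=1$ or $s_1=s_2$. □

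### 3.3. The facets

As in many half-integrality proofs, we round the coefficients of a facet while preserving tightness. Lemma 2 tells us which numbers to round.

**Theorem 1.** *If $U\le3$, every non-trivial facet of $P$ can be written in the form (1) with*

$$a_j\in\{0,\tfrac12,1\},\qquad b_i\in\{0,\tfrac12,1,2,3\},\qquad b_0\in\{0,1,2,3\}.$$

*Moreover, no variable lies in more than three charged sets.*

**Proof.** *Step 1: regular and terminal sets.* Delete each uncharged set whose $c_i$ equals that of its parent. This changes neither the loads nor their values. Every remaining set with $c_i=3$ is now charged.

Call $k\ge1$ a *level* of a set if some tight load puts exactly $k$ units in it. The top set is *regular*. A child $w$ of a regular set is *regular* if all of $1,\dots,c_w$ are levels of it, and *terminal* otherwise. A terminal set has at most two levels. If it has two, then $c_w=3$, so it is charged.

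*Step 2: applying Lemma 2.* Let $v$ be regular, and write $c=c_v$. The *branches* of $v$ are its children, together with $c$ unit-capacity copies of each variable of $S_v$ that lies in no child. Let $F_w(k)$ be the best value obtainable with exactly $k$ units in branch $w$, counting the charges of $w$ and its descendants. Put $F_w(k)=-\infty$ if $k$ units do not fit.

If $v$ is the top set, apply Lemma 2 to these functions, and call the multiset $G_v$. Tight loads exist, by Lemma 1, so the sum of $G_v$ is the charge of $v$.

If $v$ is not the top set, let $E(k)$ be the best value of $k$ units spread over its branches, and put $g_k=E(k)-E(k-1)$. Apply Lemma 2 to the functions $F_w$ and the extra function

$$H(k)=E(c)-E(c-k).$$

For each $k\in\{0,\dots,c\}$, a best allocation of $k$ units to the branches, with $c-k$ units given to $H$, is optimal. By (a), the ordering for $H$ is $(g_c,\dots,g_1)$. Thus $G_v=\{g_1,\dots,g_c\}$.

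Suppose that a tight load puts $k\ge1$ units in $v$ and $k_w$ units in branch $w$. It cannot be improved by rearranging the units within $v$. Therefore

$$F_w(k_w)=f_{w1}+\dots+f_{wk_w}. \tag{2}$$

By (b), the segments in (2) make up $G_v$ if $v$ is the top set, and $\{g_1,\dots,g_k\}$ otherwise. In the latter case, $v$ is itself a branch of its parent. Applying (2) there, for each level of $v$, gives

$$(g_1,\dots,g_c)=(f_{v1}+b_v,\ f_{v2},\dots,f_{vc}). \tag{3}$$

*Step 3: rounding.* The multiset of the top set has a positive sum, so it contains some $\theta\ne0$. Let $\varphi(t)$ be 1 if $t=\theta$, and 0 otherwise. For a branch $w$, put $\Phi_w(k)=\sum_{i\le k}\varphi(f_{wi})$. Define $(a',b')$ as follows.

- The top set $v$ has charge $\sum_{g\in G_v}\varphi(g)$, which is 1, 2 or 3.
- Any other regular set $v$ has charge $\varphi(f_{v1}+b_v)-\varphi(f_{v1})$.
- A variable $x_j$ in no terminal set has profit $\varphi(a_j)$.
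- All variables in a terminal set $w$ have the same profit $\sigma_w$. We choose $\sigma_w$ and $b'_w$ so that $k\sigma_w-b'_w=\Phi_w(k)$ at each level $k$. We take $b'_w=0$ if there are fewer than two levels, and also $\sigma_w=0$ if there are none.
- All other sets, including the deleted ones, have charge zero.

The slack has profit zero, and uncharged sets remain uncharged.

We claim that a branch $w$ carrying $k\ge1$ units of a tight load has primed value $\Phi_w(k)$. For a terminal set this holds by definition, and for a copy of a variable it follows from (2). For a regular set, we use induction from the bottom of the tree. By Step 2 and (3), its branches have total primed value

$$\varphi(f_{w1}+b_w)+\varphi(f_{w2})+\dots+\varphi(f_{wk}).$$

Subtracting $b'_w$ leaves $\Phi_w(k)$, which proves the claim.

At the top set, the claim shows that every tight load has primed value zero. By Lemma 1, $(a',b')$ is a multiple of the original coefficients. The multiple is positive, as the top set has a positive charge in both.

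*Step 4: the coefficients.* Outside the terminal sets, profits are 0 or 1. Regular sets other than the top have charge 0 or 1, since charges are non-negative. A terminal set with one level is uncharged. That level is therefore at most two, and $\sigma_w\in\{0,\frac12,1\}$. For a terminal set with two levels, writing $\varphi_i=\varphi(f_{wi})$, we have:

| levels | $\sigma_w$ | $b'_w$ |
|---|---|---|
| 1, 2 | $\varphi_2$ | $\varphi_2-\varphi_1$ |
| 1, 3 | $(\varphi_2+\varphi_3)/2$ | $(\varphi_2+\varphi_3)/2-\varphi_1$ |
| 2, 3 | $\varphi_3$ | $2\varphi_3-\varphi_1-\varphi_2$ |

This proves the first statement.

For the second, let $\nu(v)$ count the elements of $G_v$ other than $\theta$. It is at most two at the top set. By (3), a regular child $w$ of $v$ has $\nu(w)\le\nu(v)-b'_w$. By the table, a terminal child of $v$ can be charged only if $\nu(v)\ge1$. Hence a chain contains at most two charged sets below the top set. □

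The halves in Theorem 1 do occur.

**Example 1.** Let $n=3$, $S_i=\{i\}$ for $i\le3$, $S_4=N$ and $u=(2,2,3,3)$. Consider

$$x_1+x_2+\tfrac12x_3\le y_1+y_2+\tfrac12y_3+y_4.$$

A singleton set has positive value only when it carries at least two units, and its value never exceeds 1. So the inequality is valid. It is tight at the origin and at the loads $(2,0,0)$, $(0,2,0)$, $(2,1,0)$, $(1,2,0)$, $(2,0,1)$ and $(0,0,3)$. These determine its coefficients up to scaling, so it defines a facet. □

## 4. Capacities of four or more

Section 4.1 introduces the components of our constructions. Sections 4.2 and 4.3 treat capacity four, and Section 4.4 gives a matching upper bound. Section 4.5 treats capacity five, and Section 4.6 considers optimality cuts.

### 4.1. Blocks, ramps and groups

We build an instance and an inequality $a^Tx\le b^Ty$ at the same time. The set $N$ has capacity $U$ and a positive charge, and loads are defined with $N$ as the top set. The inequality itself need not define a facet, because of the following standard argument.

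**Lemma 3.** *Suppose that $b\ge0$, $b_m>0$, and no load has positive value. Then $P$ has a facet $(a+a')^Tx\le(b+b')^Ty$ such that:*

*(a) $b'_m=0$;*

*(b) every tight load has value zero under $(a',b')$;*

*(c) $b'_i=0$ whenever $b_i=0$ and some tight load uses the parent of $S_i$ but not $S_i$.*

**Proof.** As the vertices of $P$ are integral and $b\ge0$, the inequality $a^Tx\le b^Ty$ is valid. It defines a face that contains the origin. It is therefore a non-negative combination of facet-defining inequalities that are tight on this face. Each has constant term zero, and at least one gives $N$ a positive charge. Scale that one so that (a) holds.

A tight load gives a point of the face when $y$ indicates the sets that it uses. This yields (b). In the situation of (c), the point stays in the face when $y_i$ is raised to 1. □

We use two kinds of *item*, each a singleton set.

- A *block* of size $k$ and value $W$ has capacity $k$, profit $L$ and charge $kL-W$. A partly filled block has value at most $W-L$. We take $L$ so large that all block charges are positive and partly filled blocks can be ignored in every maximisation below.
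- A *ramp* has a profit $\sigma$ and a charge $\gamma\ge0$, both independent of $L$. With $k\ge1$ units, its value is $k\sigma-\gamma$.

A *group* is an uncharged set that consists of several items and limits their total flow.

### 4.2. Chains with capacity four

Give $N$ capacity 4 and charge 12, and place in it a *root block* of size 2 and value 12. Below $N$, we grow a chain in *stages*. Each stage creates a *chain set* of capacity 4 inside the previous one (initially $N$), and places new items in it. Let $D$ denote the total charge of $N$ and the chain sets created so far.

We measure values against a *frame* $(\tau,\lambda)$ with $\lambda>0$. If $k$ units have value $W$, their *shortfall* is $(k\tau-W)/\lambda$.

The *profile* of the construction is $(h_1,h_2,h_3;d)$, where $d=(4\tau-D)/\lambda$. Here $h_k$ is the least shortfall of $k$ units placed on the slack and the existing items, without counting $D$. We put $h_0=0$. The initial frame is $(12,1)$, and the initial profile is $(12,12,24;36)$.

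Items are specified by their shortfalls in the current frame.

- $\mathrm B_k(\delta)$ is a block of size $k$ with shortfall $\delta$.
- $\mathrm R(\delta_1,\dots,\delta_c)$, for an arithmetic progression, is a ramp of capacity $c$ on which $k$ units have shortfall $\delta_k$. Its profit is $\tau-\lambda(\delta_2-\delta_1)$, and its charge is $\lambda(2\delta_1-\delta_2)$.
- Square brackets denote a group of capacity 3.

Table 1 defines six types of stage. The new chain set receives the charge $\lambda(d_{\rm old}-d_{\rm new})$, which is non-negative. The number $e_k$ is the least shortfall of $k$ units placed on the new items alone.

**Table 1.** The six types of stage.

| type | old profile | new items | $(e_1,e_2,e_3,e_4)$ | new profile |
|---|---|---|---|---|
| 1 | $(12,12,{\ge}18;{\ge}30)$ | $\mathrm B_2(12)$, $[\mathrm R(6,12),\mathrm B_3(12)]$ | $(6,12,12,24)$ | $(6,12,12;24)$ |
| 2 | $(6,12,12;24)$ | $\mathrm B_1(6)$, $\mathrm B_2(6)$ | $(6,6,12,\infty)$ | $(6,6,12;18)$ |
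| 3 | $(6,12,12;24)$ | $\mathrm B_2(8)$, $\mathrm R(8,12,16,20)$ | $(8,8,16,20)$ | $(6,8,12;20)$ |
| 4 | $(12,12,{\ge}18;{\ge}30)$ | $\mathrm B_3(18)$, $\mathrm R(12,18,24,30)$ | $(12,18,18,30)$ | $(12,12,18;30)$ |
| 5 | $(12,12,18;30)$ | $\mathrm R(12,15,18)$, $[\mathrm B_1(9),\mathrm B_3(15)]$ | $(9,15,15,27)$ | $(9,12,15;27)$ |
| 6 | $(9,12,15;27)$ | $\mathrm B_2(10)$, $\mathrm R(7,12,17,22)$ | $(7,10,17,22)$ | $(7,10,15;22)$ |

With $e_0=0$, the last column is computed from $h_k^{\rm new}=\min_{0\le i\le k}(e_i+h^{\rm old}_{k-i})$. Each row also satisfies

$$e_k+h^{\rm old}_{4-k}\ge d_{\rm new}\qquad(k=1,\dots,4). \tag{4}$$

We combine the stages into three *routines*, each of which ends with a change of frame.

| routine | stage types | new frame | profile in the new frame |
|---|---|---|---|
| I | 1, 2 | $(\tau,\ \lambda/2)$ | $(12,12,24;36)$ |
| II | 1, 3 | $(\tau-2\lambda,\ \lambda/3)$ | $(12,12,18;36)$ |
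| III | 4, 5, 6 | $(\tau-3\lambda,\ \lambda/3)$ | $(12,12,18;30)$ |

The last column follows because a shortfall $\delta$ of $k$ units becomes $2\delta$, $3(\delta-2k)$ or $3(\delta-3k)$, respectively. Every routine ends with a profile from which types 1 and 4 can start. Hence any sequence of routines defines a chain.

We may also place several disjoint chains below $N$. Each is grown from the initial frame and profile, as if the others were absent.

**Proposition 1.** *For any collection of such chains, $P$ has a facet that agrees with the constructed inequality on the profit of every ramp, and on the charges of $N$ and every chain set.*

**Proof.** We first show that no load has positive value. If a load uses no chain, this is clear. If it uses one chain, consider the last stage whose items it uses, and suppose that these carry $k$ units. The items and slack then have total shortfall at least $e_k+h^{\rm old}_{4-k}$. By (4), their value is at most the charge $D$ that the load pays.

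It follows that three or four units in one chain have value at most 12, counting all charges but that of $N$. One or two units have value at most zero, since they can be combined with the root block. Thus, in any load, at most one of the chains and the root block has positive value, and that value is at most 12. So Lemma 3 applies. Let $(a',b')$ be the difference that it provides.

Table 2 lists some tight loads for each type of stage. The symbol $p_k$ stands for the full new block of size $k$, and $r_k$ for $k$ units on the new ramp. The symbol $o_k$ stands for an older placement that attains $h_k^{\rm old}$. In each load, the shortfalls add up to $d_{\rm new}$.

**Table 2.** Tight loads.

| type | loads |
|---|---|
| 1 | $p_2+o_2,\quad r_2+o_2,\quad p_2+r_2,\quad p_3+o_1$ |
| 2 | $p_1+o_3,\quad p_2+o_2,\quad p_1+p_2+o_1$ |
| 3, 6 | $r_1+o_3,\quad r_4,\quad p_2+o_2,\quad p_2+r_2$ |
| 4 | $r_2+o_2,\quad r_4,\quad p_3+o_1,\quad p_3+r_1$ |
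| 5 | $p_1+o_3,\quad p_1+r_3,\quad p_3+o_1,\quad p_3+r_1,\quad r_2+o_2$ |

Apply Lemma 3(c) to the loads $p_2+o_2$ and $p_3+o_1$ of type 1, and to the load $r_2+o_2$ of type 5. It shows that every group, and every ramp of type 1, has primed charge zero.

From now on, let $p_k$, $r_k$, $o_k$ and $D$ denote primed values. We prove by induction along each chain that they all vanish. Initially $D=0$, by Lemma 3(a). The root block forms a tight load with two units of slack, so its primed value is also zero.

At a later stage, every $o_k$ is zero by induction. By Lemma 3(b), each expression in the relevant row of Table 2 equals $D$. Recall that $r_k$ is affine in $k$ for $k\ge1$.

- *Type 1.* We have $p_2=r_2=p_2+r_2=p_3=D$, so all of these vanish. The ramp has primed charge zero, so $r_1=r_2/2=0$.
- *Type 2.* We have $p_1=p_2=p_1+p_2=D$, so all vanish.
- *Types 3 and 6.* From $r_1=r_4=D$ we get $r_k=D$ for all $k$. Then $p_2=p_2+r_2=D$ gives $D=0$.
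- *Type 4.* From $r_2=r_4=D$ we get $r_k=D$ for all $k$. Then $p_3=p_3+r_1=D$ gives $D=0$.
- *Type 5.* The first four loads give $r_1=r_3=0$ and $p_1=p_3=D$. Hence $r_2=0$, and the last load gives $D=0$.

Thus every ramp has primed profit zero, and every chain set has primed charge zero. □

**Example 2.** Build one chain by applying routine I $k$ times. Then $n=5k+1$ and $m=8k+2$. By Proposition 1, there is a facet in which $N$ and the $2k$ chain sets have the charges

$$12,\ 12,\ 6,\ 6,\ 3,\ 3,\ \dots,\ 12\cdot2^{-k}.$$

So both statements of Theorem 1 fail for $U=4$. □

### 4.3. Prescribing the coefficients

The routines can steer the frame towards a given number, one ternary digit at a time.

**Lemma 4.** *Let $K\ge1$ be an integer, and let $q\in[15/2,12)$ be a multiple of $3^{-K}$. Some chain with $O(K)$ stages contains a ramp of profit $q$.*

**Proof.** Put $Y=(\tau-q)/\lambda$. Initially, $Y$ is a multiple of $3^{-K}$ in $(0,9/2]$. Routines I, II and III replace $Y$ by $2Y$, $3(Y-2)$ and $3(Y-3)$, respectively.

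We proceed in rounds. A round starts by applying routine I as long as $Y\le9/4$, which leaves $Y\in(9/4,9/2]$. There are then three cases.

- If $Y=4$, apply routine II and stop. Its stage of type 3 has a ramp of profit $\tau-4\lambda=q$.
- If $Y=3$, apply routine III and stop. Its stage of type 5 has a ramp of profit $\tau-3\lambda=q$.
- Otherwise, $Y$ is not an integer. Apply routine II if $Y\le7/2$, and routine III if not. The new $Y$ lies in $(3/4,9/2]$, and its denominator has been divided by three.

There are at most $K+1$ rounds. The first uses routine I $O(K)$ times. Each later round uses it at most twice, because it starts with $Y>3/4$. □

**Theorem 2.** *Let $v_1,\dots,v_r$ be positive integers whose maximum $V$ is at most $3/2$ times their minimum. There is an instance with $U=4$ and $n+m=O(r\log 2V)$ that has a facet $a^Tx\le b^Ty$ with $a_j=v_j$ for $j=1,\dots,r$.*

**Proof.** Let $K$ be the least integer with $3^K\ge4V/3$. Let $\varepsilon$ be the largest multiple of $3^{-K}$ with $\varepsilon V<12$. Then $\varepsilon V\ge45/4$, so $\varepsilon v_j\in[15/2,12)$ for every $j$.

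By Lemma 4, we can build for each $j$ a chain with a ramp of profit $\varepsilon v_j$. Number the variables so that this ramp is $x_j$. Apply Proposition 1 to the $r$ chains, and divide the resulting inequality by $\varepsilon$. □

In particular, any integer vector occurs in this way once a large enough constant is added to all its entries.

### 4.4. The size of the coefficients

Exponential growth is the worst that can happen. We show this by applying the usual determinant bound (see [8]) to the dynamic programme.

**Proposition 2.** *For fixed $U$, every facet of $P$ can be written with integer coefficients of absolute value $2^{O(n+m)}$.*

**Proof.** Take a non-trivial facet, and regard the variables as leaves of the tree below its top set. Insert uncharged auxiliary nodes, each with the capacity of its parent, so that no node has more than two children. The tree has $O(n+m)$ nodes.

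Introduce unknowns $a'_j$ and $b'_i$. Also introduce an unknown $z_{wk}$ whenever some tight load puts $k\ge1$ units in node $w$, and put $z_{w0}=0$. Impose the following equations.

- The slack has $a'_0=0$, and uncharged nodes have $b'_i=0$.
- For a variable $x_j$, $z_{jk}=ka'_j$.
- If a tight load puts $k\ge1$ units in a non-leaf node $v$, and $k_w$ units in each child $w$, then $z_{vk}=\sum_wz_{wk_w}-b'_v$.
- The unknown $z$ of the top set is zero.

A tight load is optimal within each node. The facet therefore gives a solution, with $z_{wk}$ the best value of $k$ units in $w$. Conversely, in any solution, $(a',b')$ meets the conditions of Lemma 1 and determines $z$. So the solutions form a line.

There are $O(U(n+m))$ unknowns, and each equation has an integer coefficient vector of Euclidean length at most $U+1$. By Cramer's rule and Hadamard's inequality, the line contains a non-zero integer vector with entries of absolute value at most $(U+1)^{O(U(n+m))}$. □

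**Corollary 1.** *Fix $U\ge4$, and write facets with coprime integer coefficients. Over all instances with capacities at most $U$ and $n+m\le s$, the largest coefficient is $2^{\Theta(s)}$.*

**Proof.** The upper bound is Proposition 2. For the lower bound, apply Theorem 2 to the coprime numbers $2^k$ and $2^k+1$, where $k\ge1$. □

### 4.5. Capacity five

One more unit of capacity removes the restriction on the ratios.

**Theorem 3.** *Let $v_1,\dots,v_r$ be any positive integers, with maximum $V$. There is an instance with $U=5$ and $n+m=O(r+V)$ that has a facet $a^Tx\le b^Ty$ with $a_j=v_j$ for $j=1,\dots,r$.*

**Proof.** Take a chain $N=C_1\supset\dots\supset C_{2V}$ of sets with capacity 5 and charge 2. Stage $t$ places directly in $C_t$ a group of capacity 4. The group consists of two blocks of size 2 and value $t$, and one block of size 3 and value $t+1$.

For each $j$, stage $t=2v_j$ also places a ramp directly in $C_t$, with capacity 4, profit $t$ and charge $2t$. Its values for one to four units are $-t,0,t,2t$.

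Consider a load whose last used stage is $t$. It pays $2t$ for the chain. An item of positive value carries at least two units, so there are at most two such items. A single item has value at most $2t$. If there are two, one is a block of size 2, with value at most $t$. The other carries at most three units, so its value is at most $t$ unless it is the block of size 3 of stage $t$. In that case, the group forces the first block to come from an earlier stage. The total is always at most $2t$, so Lemma 3 applies.

For $t<2V$, the two blocks of size 2 of stage $t+1$, with slack, form a tight load that uses $C_t$ but not its group. For $t=2V$, a full ramp of that stage does the same. Hence all groups have primed charge zero.

Let $p_t$, $\bar p_t$ and $q_t$ be the primed values of the three blocks of stage $t$, with $q_t$ for the one of size 3. Let $D_t$ be the total primed charge of $C_1,\dots,C_t$. Then $D_1=0$, and tight loads give

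$$q_1=D_1,\qquad p_t+\bar p_t=D_t\quad(t\ge1),$$

$$p_t+q_{t-1}=\bar p_t+q_{t-1}=q_t+p_{t-1}=q_t+\bar p_{t-1}=D_t\quad(t\ge2).$$

The last equations, with $t=2$, give $p_1=\bar p_1$. Hence $p_1=\bar p_1=q_1=0$. If the values of stage $t-1$ vanish, then $p_t=\bar p_t=q_t=D_t=p_t+\bar p_t$, so those of stage $t$ vanish too.

Finally, a ramp of stage $t$ has primed values satisfying $r_4=D_t=0$ and $r_3+p_t=D_t=0$. Its primed profit is therefore zero. The facet gives the $j$th ramp the profit $2v_j$, and we divide by two. □

### 4.6. Optimality cuts

Letchford and Souli [6] suggested adding the optimality cuts $y_i\le y_k$, where $S_k$ is the parent of $S_i$, and observed that these remove many facets. Let $P^*$ be the convex hull of the feasible points that satisfy the cuts. The threshold for $P^*$ is the same as for $P$.

**Proposition 3.** *Theorem 1 holds for the non-trivial facets of $P^*$ other than the optimality cuts. Theorems 2 and 3, Proposition 2 and Corollary 1 hold for $P^*$ as stated.*

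**Proof.** We first show that $P^*$ is the intersection of $P$ with the cuts. Let $(\bar x,\bar y)\in P$ satisfy them, and write it as the expectation of a random feasible point $(x,y)$. Let $A_i$ be the event $x(S_i)>0$. Then $\Pr(A_i)\le\bar y_i$, and $A_i\subseteq A_k$ when $S_k$ is the parent of $S_i$.

Working down the tree, with extra randomisation if needed, enlarge each $A_i$ to an event of probability $\bar y_i$ inside the enlarged event of its parent. This is possible because $\bar y_i\le\bar y_k$. Replacing $y$ by the indicators of the enlarged events shows that $(\bar x,\bar y)\in P^*$.

Since $P^*$ is full-dimensional, each of its facets is therefore defined by an optimality cut or by a facet-defining inequality of $P$. This gives the upper bounds.

For the constructions, note that every point used in the proof of Lemma 3 satisfies the optimality cuts. So that lemma holds for $P^*$, and the remaining arguments are unchanged. □

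We leave open whether capacity four suffices in Theorem 3. In particular, we do not know whether the ratio of two positive $x$ coefficients of a facet can be arbitrarily large when $U=4$.
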